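# A Dichotomy for the Feasibility Cuts of the Daily Integrated Aircraft Routing and Crew Pairing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In integrated aircraft routing and crew pairing, a crew may take a short connection only if an aircraft takes it too. Benders decomposition enforces this rule through feasibility cuts, which are given by the extreme rays of a cone. We ask which cones can come from a flight schedule. We consider daily schedules without night flights, in which each aircraft must spend at least one night out of every γ at a base. Instances are classified by γ, by a bound on the number of spare aircraft, and by a subgraph-closed family of shapes allowed in the graph of short connections.

Every extreme ray has equal positive coefficients in two situations: when maintenance is nightly or absent, and when γ = 2, there is no spare aircraft and the short connections form stars. In both, we give a complete system of cuts that can be separated in polynomial time. In every other class, the coefficients are unbounded and every 0/1 polytope occurs as a face of the polytope defined by the cuts. For each finite γ ≥ 3, every nonempty subset-closed family is exactly the family of feasible short connection sets of some schedule.

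**Key Words:** aircraft routing; crew pairing; short connections; feasibility cuts; extreme rays; 0/1 polytopes.

## Introduction

Once an airline has fixed its timetable and assigned a fleet to each flight leg, it must build routes for its aircraft and pairings for its crews. The two tasks interact through *short connections*, which leave enough time to turn an aircraft but not enough for a crew to move to another one. Cordeau et al. (2001), Klabjan et al. (2002) and Cohn and Barnhart (2003) have documented the savings obtained by planning the two together. A common method keeps the crews in a master problem and adds a *feasibility cut* whenever the aircraft cannot fly the short connections that the crews have selected.

Mercier et al. (2005) have derived such cuts by Benders decomposition. Cohn and Barnhart (2003) and Huang et al. (2003) have proposed predefined families in which all coefficients equal one. Mercier (2007) has compared these approaches through the cone Δ of the Benders dual subproblem. She has shown that extreme rays can have unequal coefficients, and has observed such cuts on airline data. Her theoretical examples, however, are lists of constraints postulated for Δ, with no flights behind them. Which cones come from a flight schedule, and which features of the operation cause the unequal coefficients?

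To our knowledge, this question has not been studied. The closest results concern the existence of a routing. Klabjan et al. (2002) have used plane-count constraints to decide which connections can be imposed when maintenance is ignored. Gopalan and Talluri (1998) have solved the three-day maintenance problem in polynomial time when the daytime sequences of legs are fixed. Meunier et al. (2025) have proved that a finite-horizon version is NP-complete for maintenance intervals of four days or more.

We make three contributions, all for daily schedules without night flights. First, we give all the cuts needed to describe the convex hull of the feasible short connection sets in the first two rows of Table 1. Second, we show that the cuts become arbitrarily complicated as soon as one of the three conditions of the second row is relaxed. Third, we show that for fixed finite γ ≥ 3, schedules with n short connections and polynomially many legs can require coefficients of size $n^{n/2}2^{-O(n)}$. No schedule requires more than $n^{n/2}$.

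**Table 1: Coefficients of the extreme rays**

| Maintenance interval γ | Spare aircraft | Graph of short connections | Coefficients |
|---|---|---|---|
| 1, or no maintenance | any number | any | 0 or 1 |
| 2 | none | disjoint stars | 0 or 1 |
| 2 | none | disjoint three-edge paths | unbounded |
| 2 | one | disjoint edges | unbounded |
| 3, 4, 5, … | none | disjoint edges | unbounded |

Section 1 defines the model. Section 2 treats the cases with equal coefficients, and Section 3 constructs schedules with prescribed cuts. Section 4 derives the classification and is followed by the conclusion. Lemmas are proved in Appendix A.

## 1 Mathematical Formulation

An instance has a set of stations, some of which are *bases*, and a set L of legs flown every day. It also specifies a fleet size N, a threshold θ > 0 and an interval γ ∈ {1, 2, …} ∪ {∞}. Leg i has an origin, a destination and times $0<\mathrm{dep}_i<\mathrm{arr}_i<1$, where $\mathrm{arr}_i$ includes the minimum aircraft turn time. A night separates time 1 from time 0 of the next day. Arrivals and departures are called *events*. Each station has as many arrivals as departures, and its events occur at distinct times.

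A *routing* consists of a permutation σ of L, with σ(i) leaving from the destination of i, and of the numbers $\nu_i\ge0$ of nights spent between i and σ(i). We require $\nu_i\ge1$ if $\mathrm{dep}_{\sigma(i)}<\mathrm{arr}_i$. The cycles of σ are repeated indefinitely and occupy $\sum_i\nu_i$ aircraft. The routing is *feasible* if $\sum_i\nu_i\le N$ and no aircraft spends γ consecutive nights away from the bases. The second condition is void for γ = ∞. We only consider instances that have a feasible routing.

A pair (i, j) is a *short connection* if j leaves from the destination of i and $0<\mathrm{dep}_j-\mathrm{arr}_i<\theta$. A routing *uses* it if σ(i) = j and $\nu_i=0$. Let S be the set of short connections, and let G be the bipartite graph whose vertices are the events and whose edge set is S.

A set F ⊆ S is *feasible* if some feasible routing uses all its members. Let $\mathcal I$ be the family of feasible sets. We identify sets with their incidence vectors, write $x(T)=\sum_{s\in T}x_s$, and put $P=\operatorname{conv}\mathcal I$. The cone studied by Mercier (2007) is

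$$\Delta=\{(\alpha,\beta):\ \alpha\ge0,\ \ \alpha(F)\le\beta\ \ (F\in\mathcal I)\}.\tag{1}$$

Each extreme ray gives a cut αx ≤ β, where $x_s$ is the crew flow on s. Together with x ≥ 0, these cuts describe P. The *height* of an extreme ray is its largest coefficient $\alpha_s$ after scaling the ray to coprime integers.

For T ⊆ S, let $\rho(T)=\max_{F\in\mathcal I}|F\cap T|$. We call x(T) ≤ ρ(T) a *rank cut*. It is the cut of Huang et al. (2003) when T is the set selected by the crews, and the cut of Cohn and Barnhart (2003) when T is minimally infeasible. For S′ ⊆ S, let $P(S')\subseteq\mathbb R^{S'}$ be the convex hull of the feasible subsets of S′.

**Lemma 1** *Suppose that P(S′) is described by x ≥ 0 and inequalities of the form $x(T)\le b_T$. Then every extreme ray of Δ with α ≠ 0 supported in S′ gives a rank cut.*

Let $h_v(t)$ be the number of arrivals minus the number of departures at station v during [0, t]. Define

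$$m_v=-\min_t h_v(t),\qquad g_v(t)=m_v+h_v(t),\qquad \kappa=N-\sum_v m_v.\tag{2}$$

If $n_v$ aircraft spend the night at v, then $n_v+h_v(t)$ are on the ground just after time t. Hence $n_v\ge m_v$, and κ is the number of *spare aircraft*.

## 2 Schedules Whose Cuts Have Equal Coefficients

### 2.1 Nightly maintenance or no maintenance

Let $S_v(t)$ be the set of short connections (i, j) at v with $\mathrm{arr}_i\le t<\mathrm{dep}_j$. For x ≥ 0, put

$$k_v(x)=\max_t\,\bigl(x(S_v(t))-g_v(t)\bigr).$$

This number is nonnegative because $\min_t g_v(t)=0$. The next lemma is the plane-count argument of Klabjan et al. (2002) in our notation.

**Lemma 2** *Let γ ∈ {1, ∞}. A set F is feasible if and only if it is a matching of G, $\sum_vk_v(F)\le\kappa$ and, when γ = 1, $k_v(F)=0$ at every non-base v.*

We show that the same conditions describe the convex hull. Let δ(e) denote the set of edges of G at event e.

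**Proposition 3** *If γ = ∞, then P is described by x ≥ 0 and*

$$x(\delta(e))\le1\qquad\text{for every event }e,\tag{3}$$

$$\sum_v x(S_v(t_v))\le\kappa+\sum_v g_v(t_v)\qquad\text{for every choice of times }(t_v).\tag{4}$$

*If γ = 1, then P is described by these constraints and*

$$x(S_v(t))\le g_v(t)\qquad\text{for every non-base }v\text{ and time }t.\tag{5}$$

**Proof.** Validity follows from Lemma 2. Let x satisfy the constraints and put $k_v=k_v(x)$, so that $\sum_vk_v\le\kappa$.

Build a network for each station v. Each event e has a node e, with supply 1 if it is an arrival and demand 1 if it is a departure, and a ground node ē. Join the ground nodes chronologically into a directed cycle, closed by an overnight arc. Add an arc e → ē for each arrival, an arc ē → e for each departure, and an arc joining the two events of each short connection.

A flow is determined by its values x′ on the short connections and its value $m_v+k'_v$ on the overnight arc. It carries 1 − x′(δ(e)) between e and ē, and $g_v(t)+k'_v-x'(S_v(t))$ on the ground at time t. It is therefore nonnegative exactly when x′ ≥ 0, x′ satisfies (3), and $k'_v\ge k_v(x')$. By the integrality of flow polytopes, the flow given by $(x,k_v)$ is the mean of a random nonnegative integer flow with $k'_v\in\{\lfloor k_v\rfloor,\lceil k_v\rceil\}$.

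It remains to coordinate the stations. The polytope

$$\Bigl\{k':\ \lfloor k_v\rfloor\le k'_v\le\lceil k_v\rceil\ \text{ for all }v,\ \ \sum_vk'_v\le\kappa\Bigr\}$$

is integral and contains k. Draw an integer point k′ from it with mean k. Each $k'_v$ has the same distribution as in the preceding paragraph, since its mean determines that distribution. Now draw the flow at each station conditionally on $k'_v$. The resulting vector x′ has mean x, and it is always feasible by Lemma 2. □

### 2.2 Maintenance every second night

Assume that γ = 2 and κ = 0. An aircraft is *due* if it spent the previous night away from a base. There are $M=\sum_{v\text{ non-base}}m_v$ due aircraft, and all must end the day at a base.

Call the vertex set of a component of G a *group*. An isolated event is a group by itself. Any event of a station that lies between the two ends of a short connection there is adjacent to one of them, so the events of a group are consecutive. The instance is *banked* if, in every group, all arrivals precede all departures. This holds in particular when the components of G are stars.

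For a banked instance, define a network D whose nodes are the groups, the legs, a source $o^+$ and a sink $o^-$. It has the following arcs:

- for each leg i, arcs of capacity 1 from the group of its departure to i, and from i to the group of its arrival;
- from each group to the next one at its station v, an arc of capacity $g_v(t)$, where t lies between the two groups;
- from $o^+$ to the first group of each non-base v, an arc of capacity $m_v$;
- from the last group of each base v to $o^-$, an arc of capacity $m_v$.

For a flow z, let $z_i$ denote the amount passing through leg i.

**Lemma 4** *In a banked instance with γ = 2 and κ = 0, a set F is feasible if and only if it is a matching of G and D has an integer flow z of value M with $z_i=z_j$ for all (i, j) ∈ F.*

Let U be a set of nodes containing $o^+$ but not $o^-$, and let cap(U) be the total capacity of the arcs leaving U. Let $T_U$ be the set of short connections whose two legs lie on one side of this cut and whose group lies on the other side.

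**Proposition 5** *Consider a banked instance with γ = 2 and κ = 0, and let S′ ⊆ S be a union of vertex-disjoint stars of G. Then P(S′) is described by x ≥ 0 and*

$$x(Z)\le1\qquad\text{for every star }Z\text{ of }S',\tag{6}$$

$$x(T_U\cap S')\le\operatorname{cap}(U)-M\qquad\text{for every }U.\tag{7}$$

*A violated constraint, if there is one, can be found with one minimum cut computation.*

**Proof.** Let x ≥ 0 satisfy (6). Form a network D(x) from D as follows. For each s = (i, j) ∈ S′, with group B, subtract $x_s$ from the capacities of i → B and B → j, and add a direct arc i → j of capacity $x_s$. All capacities remain nonnegative by (6).

This operation lowers the capacity of U by $x_s$ if $s\in T_U$, and leaves it unchanged otherwise. Hence (7) holds if and only if D(x) has a flow of value M. This proves the claim about separation. It also proves validity: for a feasible F ⊆ S′, the flow of Lemma 4 fits into D(F) once it is moved onto the direct arcs.

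Conversely, let x ≥ 0 satisfy (6) and (7). Since $\mathcal I$ is closed under subsets, it suffices to find, for each weight vector w ≥ 0, a feasible F ⊆ S′ with w(F) ≥ wx.

Take a flow f of value M in D(x). Moving the flow on each direct arc back through its group gives a flow z of value M in D, with the same amount through each leg. Consider one star. Let c be the leg at its centre, and number its leaves 1, …, k so that $w_1\ge\dots\ge w_k\ge w_{k+1}:=0$. Let $f_i$ be the flow on the direct arc of leaf i. Whether the centre is an arrival or a departure, the capacities of D(x) give

$$z_c\le1-\sum_{i=1}^k x_i+\sum_{i=1}^k f_i,\qquad f_i\le\min\{x_i,z_i\},\tag{8}$$

$$z_i\le1-x_i+f_i,\qquad \sum_{i=1}^k f_i\le z_c.\tag{9}$$

For 1 ≤ l ≤ k, put $y_l=z_1+\dots+z_l-z_c$. In (8), bound $f_i$ by $z_i$ for i ≤ l and by $x_i$ for i > l. In (9), sum the first inequality over i ≤ l and apply the second. Together with (6), this yields

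$$x_1+\dots+x_l\le\varphi_l(y_l),\qquad\text{where }\ \varphi_l(y)=\min\{1,\ 1+y,\ l-y\}.$$

Summation by parts now gives

$$wx\le W(z):=\sum_{\text{stars}}\ \sum_{l=1}^k(w_l-w_{l+1})\,\varphi_l(y_l).\tag{10}$$

We next round z while preserving W on average. We use the familiar representation of nested sums by arc flows (see, e.g., Murota (2003)). For each star, with group B, insert a path $b_1\to\dots\to b_k\to B$ through new nodes. Move the end at B of the centre's arc to $b_1$, and that of the arc of leaf l to $b_l$. The flow z extends to this network with value $\pm y_l$ on the path arc leaving $b_l$, where negative values are allowed. Bound each of these values between its floor and its ceiling.

By integrality, z is the mean of a random integer flow z′ of value M in D such that $y'_l\in\{\lfloor y_l\rfloor,\lceil y_l\rceil\}$ for every star and every l. Each $\varphi_l$ is affine between consecutive integers, so W(z′) has mean W(z). Fix an outcome with W(z′) ≥ W(z).

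For this integer flow, $\varphi_l(y'_l)$ equals 1 if some leaf i ≤ l has $z'_i=z'_c$, and 0 otherwise. A star thus contributes to W(z′) the weight of its first leaf that agrees with the centre, or 0 if there is none. Let F consist of the corresponding connections. It is feasible by Lemma 4, and w(F) = W(z′) ≥ wx by (10). □

## 3 Schedules with Prescribed Cuts

For a nonempty $X\subseteq\{0,1\}^n$, let $X^\downarrow$ be the family of all subsets of members of X. Throughout this section, Φ is a formula in conjunctive normal form with variables $u_1,\dots,u_d$, with q nonempty clauses and with ℓ literal occurrences.

Two of our constructions start from a *coloured network*. This is an acyclic digraph, possibly with parallel arcs, in which each source and each sink has degree one and each other (*inner*) node has equal indegree and outdegree. Sources and sinks are coloured, with as many sources as sinks of each colour. A *solution* partitions the arcs into paths, each joining a source to a sink of the same colour. Arcs take the colour of their path.

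An inner node may *list* pairs consisting of an incoming and an outgoing arc. It lists either no pair, one pair, or three pairs of the form $(i_1,j_1),(i_2,j_1),(i_2,j_2)$.

**Lemma 6** *Let γ be finite, and consider a coloured network with at most γ colours that has a solution. There is an instance with interval γ, with κ = 0 and with O(γ) legs per arc, whose short connections are the listed pairs. A set F is feasible if and only if, in some solution, every pair in F consists of consecutive arcs of a path.*

The lemma encodes a colour by the time since the last maintenance, an idea that Meunier et al. (2025) have used for γ ≥ 4.

### 3.1 Maintenance intervals of three nights or more

The next construction adapts the two-commodity network of Even et al. (1976), balanced by a third commodity as in Vygen (1995).

**Proposition 7** *Let 3 ≤ γ < ∞, let Φ be satisfiable, and let X be the projection of its satisfying assignments onto the first n variables. There is an instance with κ = 0 and O(γ(d + ℓ)) legs in which S consists of n disjoint edges and $\mathcal I=X^\downarrow$.*

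**Proof.** For each variable, create nodes $p_k$ and $p'_k$, with a red source attached to $p_k$ and a red sink attached to $p'_k$. Join $p_k$ to $p'_k$ by two internally disjoint paths, called the *tracks* of $u_k$ and $\bar u_k$. Assign to each occurrence of a literal an arc of its track, so that these arcs are node-disjoint and avoid the ends of the tracks.

For each clause C, create a node $C^-$ with a green source and a node $C^+$ with a green sink. For the arc e of each occurrence in C, add arcs from $C^-$ to the tail of e and from the head of e to $C^+$. Finally, balance each inner node by attaching either blue sources or blue sinks. Counting degrees shows that these are equally many. For s ≤ n, let $p_s$ list the pair formed by the arc from its red source and the first arc of the track of $\bar u_s$.

Consider a solution. A path that leaves a track before its end cannot reach a red sink, so each red path follows a whole track. Declare the literal of that track false. The green path through $C^+$ comes from the head of an occurrence arc e of C. It contains e, because the only other arc entering that node comes from a blue source. The literal of e is therefore true, and Φ is satisfied.

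Conversely, given a satisfying assignment, send the red paths along the false tracks and one green path through a true occurrence of each clause. The remaining arcs are balanced at every inner node, so they split into paths from blue sources to blue sinks.

In both directions, the pair at $p_s$ is consecutive exactly when $u_s=1$. Lemma 6 completes the proof. □

Every nonempty X is the solution set of a formula with one clause per excluded point. Hence every nonempty subset-closed family, and with it every cone of the form (1), comes from a schedule.

### 3.2 Maintenance every second night with a waiting aircraft

For γ = 2, one spare aircraft gives the same freedom.

**Proposition 8** *For every nonempty $X\subseteq\{0,1\}^n$, there is an instance with γ = 2, κ = 1 and N = 2n + 1 in which S consists of n disjoint edges and $\mathcal I=X^\downarrow$.*

**Proof.** Take a base $A_0$, a non-base $A_1$, a base $v_r$ for each nonempty r ∈ X, and a non-base $w_s$ for each s ≤ n. For each s, schedule two one-day itineraries $R_s$ and $B_s$. Both visit every $v_r$ with s ∈ r, and then $w_s$. Itinerary $R_s$ starts and ends at $A_1$, and $B_s$ starts and ends at $A_0$.

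Place the departures from $A_0$ and $A_1$ before time 1/4, the arrivals there after time 3/4, and all other events in between. At each $v_r$, the stops occupy disjoint time intervals, in the order induced by $R_1,B_1,R_2,B_2,\dots$ At $w_s$, the stop of $R_s$ is nested inside that of $B_s$. Choose the durations and θ so that the stops of the $R_s$ at the $w_s$ are the only short connections. Then $m_v=n$ at $A_0$ and $A_1$, and $m_v=0$ elsewhere. Thus N = 2n + 1 gives κ = 1.

In a feasible routing, at most one station $v_r$ holds an aircraft overnight. At the other stations of this kind, every aircraft must continue its own itinerary. Suppose that connection s is used but $R_s$ visits no $v_r$ with an overnight aircraft. Then a single aircraft flies all of $R_s$ in one day and spends two consecutive nights at $A_1$, which is forbidden. The connections used therefore form a subset of a member of X.

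Conversely, fix r ∈ X and, if r is nonempty, let the spare aircraft spend the night at $v_r$. At each stop there, let the waiting aircraft leave and the arriving one wait. For s ∈ r, this moves the due aircraft of $R_s$ onto $B_s$ and puts an aircraft that is not due onto $R_s$. Connection s can then be used. For s ∉ r, exchange the two aircraft at $w_s$. Every due aircraft ends the day at $A_0$, so r is feasible. □

**Example 1** *The first example of Mercier (2007) postulates the routings ABC, ABD, ACD, BCD, BDE, AE, CF and G. Proposition 8 realizes its cone with 68 legs and 15 aircraft. One extreme ray of this schedule gives the cut*

$$2x_A+x_B+x_C+x_D+2x_E+3x_F+4x_G\le4.$$

An aircraft waiting on a short connection can play the role of the spare. This shows that Proposition 5 fails without the assumption that the instance is banked.

**Proposition 9** *For every nonempty $X\subseteq\{0,1\}^n$, there is an instance with γ = 2 and κ = 0 that has a matching S′ ⊆ S of size n whose feasible subsets form the family $X^\downarrow$.*

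**Proof.** Keep $A_0$, $A_1$ and the three time periods of the preceding proof, and take bases $v_1,\dots,v_n$. For each minimal set $C\notin X^\downarrow$, schedule an itinerary $R_C$ from $A_1$ to $A_1$ and an itinerary $B_C$ from $A_0$ to $A_0$. Both visit the stations $v_s$ with s ∈ C. At each station these stops are disjoint, and the stop of $B_C$ immediately follows that of $R_C$.

For each s, add an itinerary $A_0\to v_s\to A_0$ whose stop contains all other stops at $v_s$. With θ = 1/2, this stop is a short connection, which we call s. Let S′ consist of these n connections, and take $N=\sum_vm_v$.

If s is used, every aircraft continues its own itinerary at $v_s$. If all of C is used, one aircraft therefore flies all of $R_C$, which is forbidden. If F ⊆ S′ contains no set C, choose s ∈ C \ F for each C. At $v_s$, exchange the arriving and waiting aircraft during the stops of $R_C$ and $B_C$. Each due aircraft moves from $R_C$ to $B_C$, and all connections of F are used. □

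### 3.3 Maintenance every second night with three-edge paths

A connected bipartite graph that is not a star contains a path with three edges. We now show that such paths are enough to encode any formula. Let $\ell_k\ge1$ be the number of occurrences of variable k in Φ.

**Proposition 10** *Let X be the set of satisfying assignments of Φ. There is a banked instance with γ = 2, κ = 0 and O(ℓ) legs in which S consists of disjoint three-edge paths and ψ(conv X) is a face of P. Here ψ is an affine map whose coordinates consist of $3\ell_k$ copies of $u_k$ and $3\ell_k$ copies of $1-u_k$, for each k.*

**Proof.** We build a network with colours red and blue from two kinds of special node. A *fork* is fed by one red and one blue source and has two outgoing arcs. A *gate* has incoming arcs $i_0,i_1,i_2$ and outgoing arcs $j_1,j_2,j_3$. Its arc $i_0$ comes from a blue source, and its arc $j_1$ goes to a blue sink. It lists the pairs

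$$a=(i_1,j_1),\qquad b=(i_2,j_1),\qquad c=(i_2,j_2).$$

For each variable, a fork starts two tracks, labelled $u_k$ and $\bar u_k$. For each occurrence of the variable, place one gate on each track, with the track entering by $i_2$ and leaving by $j_2$. A new fork supplies the arcs $i_1$ of these two *twin* gates. The twin on the track of the occurring literal sends its arc $j_3$ to a node representing the clause. The other twin sends $j_3$ to a common *collector* node, where all tracks also end.

A clause node sends one arc to a red sink and its remaining outgoing arcs to the collector. The collector has indegree 2d + 2ℓ − q. Attach to it d + ℓ − q red sinks and d + ℓ blue sinks. There are then d + ℓ red sources and d + 3ℓ blue sources, and the same numbers of sinks.

This network always has a solution. Let every gate join $i_0$ to $j_1$, $i_2$ to $j_2$ and $i_1$ to $j_3$, and send the red path of each occurrence towards its clause. Each clause node passes one red path to its sink, and the colours at the collector match by counting. Lemma 6 thus gives an instance, and the timing in its proof makes that instance banked.

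Consider the face of P on which the valid inequalities

$$x_a+x_b\le1,\qquad x_b+x_c\le1\tag{11}$$

are tight at every gate. At a vertex F of this face, each gate is either *open*, meaning that F contains only b, or *closed*, meaning that F contains exactly a and c. Fix a solution in which the pairs of F are consecutive.

Since $j_1$ is blue, an open gate has $i_2$ blue and a closed gate has $i_1$ blue. A gate with $i_2$ red is therefore closed, with $j_2$ red and with $i_1$ and $j_3$ blue.

Exactly one track of each variable starts red. Declare its literal false. By induction along this track, all its gates are closed and have $i_1$ and $j_3$ blue. Their twins have $i_1$ red and are thus open. Each clause node receives a red arc, which must come from the track of a true literal. The assignment u therefore satisfies Φ.

At each gate, $x_b$ equals the value of the track's literal and $x_a=x_c=1-x_b$. These equations define ψ, and we have shown that F = ψ(u).

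Conversely, let u ∈ X. At every fork, send the red path towards the false track if the fork starts the tracks, and towards the true track otherwise. Gates on false tracks join $i_1$ to $j_1$, $i_2$ to $j_2$ and $i_0$ to $j_3$. Gates on true tracks join $i_2$ to $j_1$, $i_0$ to $j_2$ and $i_1$ to $j_3$. Every arc $j_1$ is then blue and every clause node receives a red path. The solution can be completed as above, so ψ(u) is a vertex of the face. □

The face is nonempty exactly when Φ is satisfiable. Maximizing the sum of the left-hand sides of (11) over P is therefore NP-hard for these instances, even though Proposition 5 tests any given matching for feasibility in polynomial time.

## 4 Comparison of the Classes of Schedules

### 4.1 Size of the coefficients

We use the following consequence of a theorem of Alon and Vũ (1997), given by Ziegler (2000, Section 5.2). For all large d, some full-dimensional 0/1 polytope $Q_d\subseteq\mathbb R^d$ has a facet $\pi u\le\pi_0$ with coprime integer coefficients and

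$$\max_k|\pi_k|\ge d^{d/2}\,2^{-O(d)}.\tag{12}$$

**Proposition 11** *In an instance with n short connections, every extreme ray has height at most $n^{n/2}$. Moreover:*

*(i) for fixed 3 ≤ γ < ∞, height $n^{n/2}2^{-O(n)}$ is attained with κ = 0, disjoint short connections and polynomially many legs;*

*(ii) for γ = 2, the same height is attained with κ = 1, disjoint short connections and 2n + 1 aircraft;*

*(iii) for γ = 2 and κ = 0, heights are unbounded when S consists of disjoint three-edge paths.*

**Proof.** An extreme ray is determined by n independent equations with entries in {0, ±1}. Cramer's rule and Hadamard's inequality give the upper bound.

For (i) and (ii), take d = n and complement variables so that π ≥ 0. The family $X=\{u\in\{0,1\}^n:\pi u\le\pi_0\}$ is closed under subsets and contains n affinely independent points with $\pi u=\pi_0$. Hence $(\pi,\pi_0)$ is an extreme ray whenever $\mathcal I=X$, and Proposition 8 gives (ii).

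By the upper bound, the coefficients have O(n log n) bits. A circuit of polynomial size, made of adders and a comparator, therefore tests membership in X. Introducing one variable per logic gate expresses X as the projection of the solutions of a formula of polynomial size. Proposition 7 gives (i).

For (iii), describe the vertices of $Q_d$ by one clause per excluded 0/1 point, together with the clauses $u_k\vee\bar u_k$. Then $1\le\ell_k\le2^d+1$, and Proposition 10 applies.

The image under ψ of the facet $\pi u=\pi_0$ is a face of P strictly contained in $\psi(Q_d)$. Some nonnegativity constraint or extreme-ray cut is thus tight on this image but not on all of $\psi(Q_d)$. Scale it to coprime integers and substitute x = ψ(u). The result has integer coefficients and defines the same facet of $Q_d$, so it is a positive integer multiple of $\pi u\le\pi_0$.

For large d, (12) rules out a nonnegativity constraint. For a cut of height H, the coefficient of $u_k$ after substitution is at most $3\ell_kH$ in absolute value. Thus

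$$H\ge\frac{\max_k|\pi_k|}{3(2^d+1)},$$

which tends to infinity. □

### 4.2 The dichotomy

Let $\mathcal G$ be a family of connected bipartite graphs that contains a single edge and is closed under taking connected subgraphs. Let $\mathcal C(\gamma,\bar\kappa,\mathcal G)$ be the class of instances with interval γ and at most $\bar\kappa\in\{0,1,\dots,\infty\}$ spare aircraft in which every component of G is isomorphic to a member of $\mathcal G$.

**Theorem 12** *Suppose that γ ∈ {1, ∞}, or that γ = 2, $\bar\kappa=0$ and $\mathcal G$ contains only stars. Then, throughout $\mathcal C(\gamma,\bar\kappa,\mathcal G)$, every extreme ray with α ≠ 0 gives a rank cut, and separation over P takes polynomial time.*

*In every other case, the heights of the extreme rays are unbounded over the class, and every 0/1 polytope is affinely equivalent to a face of P for some instance of the class.*

**Proof.** The first part follows from Lemma 1, Proposition 3, and Proposition 5 with S′ = S. Constraints (4) and (5) are separated by computing the numbers $k_v(x)$.

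In every other case, either 3 ≤ γ < ∞, or γ = 2 and $\bar\kappa\ge1$, or γ = 2 and $\mathcal G$ contains the three-edge path. The class then contains the instances of Proposition 7, 8 or 10, respectively. Proposition 11 shows that the heights are unbounded.

Let $Y\subseteq\{0,1\}^d$ be nonempty. In the third case, Proposition 10 gives a face equivalent to conv Y, because ψ is injective. In the first two cases, realize $X=\{(u,\mathbf 1-u):u\in Y\}$. The inequalities $x_k+x_{d+k}\le1$ are valid for P, and the face on which all of them are tight is conv X. □

The statement about faces parallels the theorem of Billera and Sarangarajan (1996) for asymmetric traveling salesman polytopes.

### 4.3 Consequences for cut generation

Mercier (2007, Proposition 11) has shown that bounding the dual subproblem with a single artificial variable produces extreme rays. In the classes covered by the first part of Theorem 12, this method can only return rank cuts. Moreover, the full Benders relaxation can be obtained there from (3)–(7), without enumerating any routing.

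The short connections of an integer crew solution form a matching, since each leg has one crew. Proposition 5 therefore applies to them in every banked instance with γ = 2 and κ = 0, whatever the shape of G. In such an instance, an extreme ray with unequal coefficients must involve connections that no single crew solution uses together.

## 5 Conclusion

For daily schedules without night flights, this paper has determined which classes defined by the maintenance interval, the spare fleet and the shapes of the short connection graph need feasibility cuts with unequal coefficients. The fleet size limit never creates such cuts by itself. Maintenance every second night does not create them either, provided that there is no spare aircraft and the short connections form stars. With an interval of three or four nights, as is usual in practice, every cone of the form (1) occurs. Any family of cuts that describes P for all such schedules must then contain the facets of all subset-closed 0/1 polytopes.

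The constructions are worst-case schedules, with freely chosen flight times and possibly many legs per aircraft and day. They do not indicate how often large coefficients arise on airline data. They also let the fleet grow, and we leave open how large the coefficients can be for a fixed number of aircraft.

## Appendix A

**Proof of Lemma 1.** Let (α, β) ∈ Δ, with α supported in S′. By linear programming duality, there are multipliers $\lambda_T\ge0$ with

$$\alpha\le\bar\alpha:=\sum_T\lambda_T\mathbf 1_T,\qquad \sum_T\lambda_Tb_T\le\beta.$$

Write $\alpha_s=\mu_s\bar\alpha_s$ with $\mu\in[0,1]^{S'}$, and express μ as a convex combination $\sum_Y\eta_Y\mathbf 1_Y$ of incidence vectors. Then $\alpha=\sum_{T,Y}\lambda_T\eta_Y\mathbf 1_{T\cap Y}$, and $\rho(T\cap Y)\le b_T$. Thus (α, β) is a nonnegative combination of (0, 1) and vectors $(\mathbf 1_{T'},\rho(T'))$, all of which lie in Δ. An extreme ray must be a multiple of one of them. □

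**Proof of Lemma 2.** If a feasible routing uses F, then F is a matching. The aircraft on the connections of $F\cap S_v(t)$ are on the ground just after time t, so $n_v+h_v(t)\ge|F\cap S_v(t)|$. Hence $n_v\ge m_v+k_v(F)$, and summing over v gives the fleet condition. For γ = 1, every non-base has $n_v=0$, and so $m_v=k_v(F)=0$ there.

Conversely, let F satisfy the conditions and impose its connections. Among the remaining events at v, the excess of arrivals over departures up to time t is $h_v(t)-|F\cap S_v(t)|$. Its minimum is $-m_v-k_v(F)$.

Scan these events chronologically, and serve each departure by an unused earlier arrival whenever there is one. Exactly $m_v+k_v(F)$ departures, and as many arrivals, remain. Match them overnight. The routing uses at most N aircraft. If γ = 1, the existence of some feasible routing gives $m_v=0$ at every non-base, so no aircraft spends the night there. □

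**Proof of Lemma 4.** Since κ = 0, every feasible routing has $n_v=m_v$. The movements of its due aircraft during one day form an integer flow of value M in D. Two legs joined by a short connection of the routing are flown by the same aircraft on the same day, so they carry the same flow.

Conversely, let F and z be given. Represent the ground time before, between and after the groups of each station by $g_v(t)$ parallel slots. Mark the legs with $z_i=1$, and mark as many slots as the flow on the corresponding arc of D. All morning slots at non-bases are marked, because the flow has value M. The morning slots at bases and the evening slots at non-bases correspond to no arc and stay unmarked.

At each group, the incoming legs and slots are as numerous as the outgoing ones. By flow conservation, the same holds for the marked ones. The pairs of F in the group are disjoint and preserve marks, so they extend to a bijection that preserves marks. This bijection can be flown, because the arrivals of the group precede its departures.

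The bijections define N one-day itineraries that cover all legs and use F. An itinerary starting at a non-base is marked, and so it ends at a base. Linking the itineraries arbitrarily overnight at each station gives a feasible routing. □

**Proof of Lemma 6.** Number the colours within {0, …, γ − 1}. Make each inner node a non-base station and each arc a leg, and add one base.

For each source of colour k, add a chain of k legs from the base through k new non-base stations. Identify the source with the last station of the chain, which is the base if k = 0. For each sink of colour k, add a chain of γ − 1 − k legs through as many new non-base stations and ending at the base. Identify the sink with the first station of that chain.

Call the base and the new stations *outer*. Schedule their departures before time 1/4 and their arrivals after time 3/4. Give the inner nodes disjoint windows within (1/4, 3/4), in topological order, and take θ small relative to the windows. In a window with centre τ, place the events as follows:

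- the events of a single listed pair at τ − 0.2θ and τ + 0.2θ;
- for three listed pairs, the events of $i_1,i_2,j_1,j_2$ at τ − 0.6θ, τ − 0.2θ, τ + 0.2θ and τ + 0.6θ;
- all other arrivals before τ − θ, and all other departures after τ + θ.

The short connections are then exactly the listed pairs.

We have $m_v=0$ at inner stations, while at an outer station $m_v$ equals the number of arrivals. Put $N=\sum_vm_v$. A routing with at most N aircraft has $\nu_i=0$ for every arrival at an inner station and $\nu_i=1$ for every arrival at an outer station. It thus consists of a partition of the arcs into source-to-sink paths, together with arbitrary overnight connections at the base.

An aircraft following a path from colour k to colour k′ spends k + γ − 1 − k′ consecutive nights away from the base. The routing is therefore feasible if and only if k ≤ k′ on every path. The colours of the sources and those of the sinks have the same sum, so this holds if and only if k = k′ on every path. □

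## References

N. Alon and V.H. Vũ. "Anti-Hadamard Matrices, Coin Weighing, Threshold Gates, and Indecomposable Hypergraphs." *Journal of Combinatorial Theory, Series A*, **79**:133–160 (1997).

L.J. Billera and A. Sarangarajan. "All 0-1 Polytopes Are Traveling Salesman Polytopes." *Combinatorica*, **16**:175–188 (1996).

A.M. Cohn and C. Barnhart. "Improving Crew Scheduling by Incorporating Key Maintenance Routing Decisions." *Operations Research*, **51**:387–396 (2003).

J.-F. Cordeau, G. Stojković, F. Soumis and J. Desrosiers. "Benders Decomposition for Simultaneous Aircraft Routing and Crew Scheduling." *Transportation Science*, **35**:375–388 (2001).

S. Even, A. Itai and A. Shamir. "On the Complexity of Timetable and Multicommodity Flow Problems." *SIAM Journal on Computing*, **5**:691–703 (1976).

R. Gopalan and K.T. Talluri. "The Aircraft Maintenance Routing Problem." *Operations Research*, **46**:260–271 (1998).

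H.-C. Huang, Z. Liang and R. Li. "Solving Integrated Aircraft Routing and Crew Scheduling Problem by Benders Decomposition." INFORMS Annual Meeting, Atlanta (2003).

D. Klabjan, E.L. Johnson, G.L. Nemhauser, E. Gelman and S. Ramaswamy. "Airline Crew Scheduling with Time Windows and Plane-Count Constraints." *Transportation Science*, **36**:337–348 (2002).

A. Mercier. "A Theoretical Comparison of Feasibility Cuts for the Integrated Aircraft Routing and Crew Pairing Problem." *Les Cahiers du GERAD*, G–2006–21, revised version (2007).

A. Mercier, J.-F. Cordeau and F. Soumis. "A Computational Study of Benders Decomposition for the Integrated Aircraft Routing and Crew Scheduling Problem." *Computers & Operations Research*, **32**:1451–1476 (2005).

F. Meunier, A. Parmentier and N.E.H. Tellache. "Aircraft Routing: Periodicity and Complexity." arXiv:2508.05532 (2025).

K. Murota. *Discrete Convex Analysis*. SIAM, Philadelphia, 2003.

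J. Vygen. "NP-Completeness of Some Edge-Disjoint Paths Problems." *Discrete Applied Mathematics*, **61**:83–90 (1995).

G.M. Ziegler. "Lectures on 0/1-Polytopes." In G. Kalai and G.M. Ziegler, editors, *Polytopes: Combinatorics and Computation*, pages 1–41. Birkhäuser, Basel, 2000.
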